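\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\title{Bayesian Generalization Error of Poisson Mixture\\ without Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Poisson mixtures are routinely fitted to counts that do not come from a Poisson mixture. The coefficient of $1/n$ in their Bayesian generalization error is a real log canonical threshold (RLCT). Sato and Watanabe determined it when the true distribution is itself a Poisson mixture with positive rates. In this paper, we determine the RLCT and its multiplicity for overfitted Poisson mixtures when the true distribution may lie outside the model and the optimal rates may lie on the boundary. Every redundant component contributes the RLCT of one explicit function of $M+1$ variables, where $M$ is the dimension of the data. No nondegeneracy is assumed, and for $M=1$ we obtain a closed formula. An arbitrarily small change of the true distribution can double the cost of a redundant component.
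\end{abstract}

\section{Introduction}

We begin with the Bayesian setting. Table \ref{tab} collects the main symbols.

Let $X,X_1,X_2,\dots$ be independent with probability function $q$ on $\mathbb{Z}_{\ge0}^M$, and assume $E_X|X|^2<\infty$. For a model $p(x|w)$ and a prior $\varphi$ on a compact set $W$, the marginal likelihood and the posterior mean are
\[
Z_n=\int_W\varphi(w)\prod_{i=1}^np(X_i|w)\,dw,\qquad
E_w[f]=\frac1{Z_n}\int_Wf(w)\varphi(w)\prod_{i=1}^np(X_i|w)\,dw .
\]
The free energy and the generalization error are
\[
F_n=-\log Z_n,\qquad G_n=-E_X\log E_w[p(X|w)] .
\]
They satisfy $\EE[G_n]=\EE[F_{n+1}]-\EE[F_n]$.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|}\hline
Symbol & Meaning\\ \hline
$E_X$, $\EE$ & expectation over $X$, and over the sample\\
$S$ & $\{x: q(x)>0\}$\\
$|x|$, $b^x$, $x!$ & $\sum_m|x_m|$, $\prod_mb_m^{x_m}$ (with $0^0=1$), $\prod_m x_m!$\\
$B$, $\mathcal P$ & box of rates, set of probability measures on $B$\\
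$\langle\nu,f\rangle$ & $\int f\,d\nu$\\
$c$, $C$ & positive constants, independent of $n$ and of the parameter\\
$f\asymp g$ & $cg\le f\le Cg$\\ \hline
\end{tabular}
\caption{Notation}\label{tab}
\end{table}

We say that a function $f\ge0$ has \emph{real log canonical threshold} (RLCT) $\lambda$ and \emph{multiplicity} $\theta$ for a given measure if the measure of $\{f\le\varepsilon\}$ is $\asymp\varepsilon^\lambda(\log1/\varepsilon)^{\theta-1}$ as $\varepsilon\to0$. For analytic $f$, the number $-\lambda$ is the largest pole of $z\mapsto\int f^z$, and $\theta$ is its order. Let $L_0$ be the minimum of the log loss $-E_X\log p(X|w)$, and let the mean error function $K(w)$ be the log loss minus $L_0$. Under analyticity and variance assumptions, Watanabe \cite{W09,W18} proved that $\EE[G_n]=L_0+\lambda/n+o(1/n)$, where $\lambda$ is the RLCT of $K$ for $\varphi$. This number, also called the learning coefficient, is used in model selection \cite{DP}.

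Our model is the Poisson mixture
\[
p(x|w)=\sum_{k=1}^Ha_k\Po(x|b_k),\qquad \Po(x|b)=e^{-|b|}\frac{b^x}{x!}.
\]
The set $W$ consists of all $w=(a_k,b_k)_{k\le H}$ with $a_k\ge0$, $\sum_k a_k=1$ and $b_k\in B=\prod_{m=1}^M[b_m^-,b_m^+]$, where $0\le b_m^-<b_m^+<\infty$. Following work on upper bounds \cite{YW} and on Vandermonde matrix type singularities \cite{Ao}, Sato and Watanabe \cite{SW} treated a positive prior and a true distribution that is a mixture of $r\le H$ Poisson distributions with positive rates. They proved
\begin{equation}\label{SW}
\lambda=\frac{3r+H-2}{4}\quad(M=1),\qquad \lambda=\frac{Mr+H-1}{2}\quad(M>1).
\end{equation}

The effect of a Dirichlet prior on overfitted mixtures was found by Rousseau and Mengersen \cite{RM}. Exact RLCTs under that prior were obtained for Bernoulli mixtures with one redundant component, allowing boundary parameters \cite{YK}, and for two-component multinomial mixtures \cite{WW}. See also \cite{Ku} for local RLCTs and \cite{LPRH} for limit laws of estimators. All these results assume that $q$ is realizable, that is, belongs to the model. For unrealizable $q$, bounds on convergence rates are known \cite{Pa,KV,GHN}, but they do not determine $\lambda$. In this paper we extend \eqref{SW} to unrealizable distributions and to boundary rates.

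\section{Main Result}

For $\nu\in\mathcal P$ put $p_\nu(x)=\int\Po(x|b)\,d\nu(b)$ and $L(\nu)=-E_X\log p_\nu(X)$. The parameter $w$ corresponds to $\nu_w=\sum_ka_k\delta_{b_k}$, so functions of $\nu$ are also functions of $w$. Let $\nu_0$ minimize $L$ on $\mathcal P$, and put $p_0=p_{\nu_0}$ and
\[
\ell_b(x)=\frac{\Po(x|b)}{p_0(x)}\quad(x\in S),\qquad D(b)=1-E_X[\ell_b(X)] .
\]
Up to sign, $D$ is Lindsay's gradient function \cite{Li}. It is nonnegative on $B$ and vanishes on the support of $\nu_0$ (Lemma \ref{grad}). In the setting of \eqref{SW} it is identically zero.

\begin{condition}\label{c1}
$\varphi(w)=\varphi_0(w)\prod_ka_k^{\alpha-1}\prod_{k,m}b_{km}^{\beta-1}$, where $\alpha,\beta>0$ and $\varphi_0$ is positive and continuous on $W$.
\end{condition}

\begin{condition}\label{c2}
$\nu_0=\sum_{j=1}^ra_j^*\delta_{b_j^*}$ with distinct atoms $b_j^*$, positive weights $a_j^*$, and $r\le H$. If $M>1$, then $S=\mathbb{Z}_{\ge0}^M$ or $q=p_0$.
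\end{condition}

\begin{condition}\label{c3}
For each zero $b\in B$ of $D$ there is $b'\in\mathbb{R}^M$ with $b'_m>b_m$ for all $m$ and $E_X[\ell_{b'}(X)^2]<\infty$.
\end{condition}

Condition \ref{c1} covers symmetric Dirichlet and truncated gamma priors. Condition \ref{c2} says that the model contains the best mixture, so that $L_0=L(\nu_0)$. Given this, Condition \ref{c3} holds whenever $q$ has all exponential moments. It also allows heavier tails (Lemma \ref{tail} and Example \ref{nb}).

Let $I_j=\{m: b_m^-<b_{jm}^*<b_m^+\}$ and define
\begin{gather*}
\rho(b)=\prod_{j=1}^r\Big(\sum_{m\in I_j}(b_m-b_{jm}^*)^2+\sum_{m\notin I_j}|b_m-b_{jm}^*|\Big),\\
\kappa(a,b)=aD(b)+a^2\rho(b)^2\qquad(0\le a\le1,\ b\in B).
\end{gather*}
On $B$ the function $\rho$ is a polynomial. Let $\sigma$ and $\mu$ be the RLCT and the multiplicity of $\kappa$ for the measure $a^{\alpha-1}\prod_mb_m^{\beta-1}\,da\,db$. They do not depend on $H$. Put $\beta(0)=\beta$ and $\beta(z)=1$ for $z>0$. Put $e_{jm}=2$ if $\partial_mD(b_j^*)=0$, and $e_{jm}=1$ otherwise.

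\begin{theorem}\label{main}
Under Conditions \ref{c1}--\ref{c3}, the RLCT and the multiplicity of $K$ are
\begin{equation}\label{lam}
\lambda=\frac{r-1}{2}+\sum_{j=1}^r\sum_{m=1}^M\frac{\beta(b_{jm}^*)}{e_{jm}}+(H-r)\sigma,\qquad
\theta=1+(H-r)(\mu-1).
\end{equation}
Moreover,
\begin{align}
\EE[G_n]&=L_0+\frac\lambda n+o\Big(\frac1n\Big),\label{Gn}\\
\EE[F_n]&=nL_0+\lambda\log n-(\theta-1)\log\log n+O(1).\label{Fn}
\end{align}
\end{theorem}

If all atoms are interior points of $B$, then \eqref{lam} reads $\lambda=\frac{(M+1)r-1}{2}+(H-r)\sigma$. If also $q=p_0$ and $\alpha=\beta=1$, then $\sigma=\min\{1/2,M/4\}$, which gives \eqref{SW}. The next two theorems evaluate $\sigma$ beyond that case.

\begin{theorem}\label{one}
Let $M=1$ and assume Condition \ref{c3}. If $q\ne p_0$, then $\nu_0$ has finitely many atoms. Whenever $\nu_0$ has finitely many atoms, $\sigma$ is the minimum, over the zeros $z\in B$ of $D$, of
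\[
\sigma(z)=\begin{cases}
\min\Big\{\alpha,\ \dfrac{\beta(z)}{k}\Big\}&(k\le2d),\\[3mm]
\min\Big\{\alpha,\ \dfrac{\alpha(k-2d)+\beta(z)}{2(k-d)},\ \dfrac{\beta(z)}{2d}\Big\}&(k>2d).
\end{cases}
\]
Here $k$ is the order of the zero, and $d$ is $2$ at an interior atom, $1$ at an endpoint atom, and $0$ elsewhere. The middle entry is $\alpha/2$ if $k=\infty$, and the last is $\infty$ if $d=0$. We have $\mu=2$ if two entries equal $\sigma$ for some $z$, and $\mu=1$ otherwise.

In particular, if $\alpha=\beta=1$, the atoms are interior and $H\ge r$, then $\theta=1$ and
\[
\lambda=\frac{r+H-1}{2}\ \text{ if }D''(b_j^*)>0\text{ for all }j,\qquad
\lambda=\frac{3r+H-2}{4}\ \text{ otherwise}.
\]
\end{theorem}

\begin{theorem}\label{multi}
Let $M\ge1$, and assume Conditions \ref{c2} and \ref{c3}.
\begin{enumerate}
\item[(i)] If the atoms are interior, then $\frac12\min\{\alpha,M/2\}\le\sigma\le\min\{\alpha,M/2\}$. The lower bound is attained if $q=p_0$. The upper bound is attained if $D$ vanishes only at the atoms and has a positive definite Hessian at each of them. In these two cases $\mu=2$ if $\alpha=M/2$, and $\mu=1$ otherwise.
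\item[(ii)] Let $\nu_0$ be any finitely supported probability measure with interior atoms. Let $P$ be a polynomial that is nonnegative on $B$ and positive at the atoms. Let $\lambda_P$ be its RLCT for $\prod_m b_m^{\beta-1}db$, with $\lambda_P=\infty$ if $P$ has no zero in $B$. An arbitrarily small change of finitely many values of $p_0$ gives a distribution $q$, with the same $\nu_0$, for which
\[
\sigma=\min\{\alpha,\ M/2,\ (\alpha+\lambda_P)/2\}.
\]
\item[(iii)] Let $q=p_0$, $b^-=0$ and $0\le b_{jm}^*<b_m^+$. Let $\mathcal N$ be the family of sets $J\subset\{1,\dots,M\}$ contained in no $I_j$. Then $\sigma=\min_{0\le j\le r}\sigma_j$, where
\begin{align*}
\sigma_0&=\min\Big\{\alpha s+\beta\sum_m\tau_m:\ s\ge\tfrac12,\ \ s+\sum_{m\in J}\tau_m\ge1\ (J\in\mathcal N)\Big\},\\
\sigma_j&=\min\Big\{\alpha s+|I_j|t+\beta\sum_{m\notin I_j}\tau_m:\ s+2t\ge\tfrac12,\ \ s+\tau_m\ge\tfrac12\ (m\notin I_j),\\
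&\hspace{56mm} s+\sum_{m\in J\setminus I_j}\tau_m\ge1\ (J\in\mathcal N)\Big\}.
\end{align*}
All variables are nonnegative, and $t$ and its constraint are omitted if $I_j=\emptyset$. Further, $\mu-1$ is the largest dimension of an optimal face among the programs with value $\sigma$.
\end{enumerate}
\end{theorem}

\begin{example}
Let the coordinates of $X$ be independent, each the sum of independent $\mathrm{Bin}(N,p)$ and $\Po(c)$ variables, where $0<p<1$, $c\ge0$, and $c>0$ if $M>1$. Suppose that the mean vector $b^*$ is interior. Taking $\nu_0=\delta_{b^*}$ gives
\[
D(b)=1-\prod_m\big[(1+z_m)e^{-z_m}\big]^N,\qquad z_m=p(b_m/b_m^*-1).
\]
As $D\ge0$, this $\nu_0$ is optimal by Lemma \ref{grad}, and Theorem \ref{multi}(i) gives $\lambda=M/2+(H-1)\min\{\alpha,M/2\}$. Thus, for $M=\alpha=1$, binomial data have $\lambda=H/2$, whereas Poisson data have $\lambda=(H+1)/4$.
\end{example}

\begin{example}
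Let $M=2$ and $\alpha=\beta=1$, and let $q$ be a mixture of two Poisson distributions with rates $(b,0)$ and $(0,b')$, where $b,b'>0$. Theorem \ref{multi}(iii) gives $(\sigma,\mu)=(1,3)$, so $\lambda=H+3/2$ and $\theta=2H-3$. For positive rates, \eqref{SW} gives $\lambda=(H+3)/2$.
\end{example}

\noindent{\bf Remark.} Taking $P=1$ in Theorem \ref{multi}(ii) shows that an arbitrarily small misspecification can double $\sigma$. Taking $P=\sum_m(b_m-z_m)^{2k}$ with $z$ interior, $\alpha=\beta=1$ and $2\le M\le 2k$ gives $\sigma=1/2+M/(4k)$. Hence every rational number in $[1/2,1]$ occurs in some dimension, and no formula in $M$, $r$ and $H$ alone can replace \eqref{lam}.

\section{Preparation \& Previous Research}

\subsection{Gradient function properties}

The function $L\ge0$ is finite at $\delta_{b^+}$ and, by Fatou's lemma, lower semicontinuous on the weakly compact set $\mathcal P$. Hence $\nu_0$ exists. By strict concavity of the logarithm, $p_0$ is unique on $S$, and it is positive there. Since $\ell_b\le C\ell_{b^+}$ on $B$, the function $\ell_{b^+}$ dominates all the likelihood ratios.

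Put $\ell_\nu=p_\nu/p_0$, $\Delta(\nu)=\langle\nu,D\rangle$, $K(\nu)=L(\nu)-L(\nu_0)$ and $\psi(s)=s-\log(1+s)\ge0$. Since $E_X\ell_\nu=1-\Delta(\nu)$,
\begin{equation}\label{Kid}
K(\nu)=\Delta(\nu)+E_X\psi(\ell_\nu(X)-1).
\end{equation}
The following lemma is the population form of Lindsay's criterion \cite{Li}.

\begin{lemma}\label{grad}
$D$ is continuous on $B$, satisfies $0\le D\le1$, and vanishes on the support of $\nu_0$. Conversely, if $L(\nu_0)<\infty$ and the function $D$ formed from $\nu_0$ is nonnegative on $B$, then $\nu_0$ minimizes $L$.
\end{lemma}
\begin{proof}
Optimality gives $E_X[\varepsilon^{-1}\log(1+\varepsilon(\ell_b-1))]\le0$. Monotone convergence as $\varepsilon\downarrow0$ gives $D(b)\ge0$. In particular $E_X\ell_{b^+}\le1$, so $D$ is continuous by dominated convergence. It vanishes on the support because $\langle\nu_0,D\rangle=0$. The converse follows from \eqref{Kid}.
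\end{proof}

We also have
\begin{equation}\label{series}
e^{|b|}D(b)=\sum_xD_x\frac{b^x}{x!},\qquad
D_x=\begin{cases}1-q(x)/p_0(x)&(x\in S),\\ 1&(x\notin S).\end{cases}
\end{equation}
This series converges absolutely at $b^+$ and at each point $b'$ of Condition \ref{c3}. Under that condition, $D$ is therefore analytic near each of its zeros.

\subsection{Learning coefficient properties}\label{lc}

The facts in this subsection are standard; see \cite{At,W09,W18,Lin}. Below, $u\in[0,1]^N$, $h\in\mathbb{R}_{>0}^N$ and $u^{h-1}=\prod_iu_i^{h_i-1}$.

\begin{description}
\item[Comparison] Functions $f\asymp g$ have the same RLCT and multiplicity. If the domain is a finite union of sets, the RLCT is the least of the RLCTs on these sets, and the multiplicity is the largest one among the sets attaining it.

\item[Sum of monomials] The RLCT of $\sum_iu^{k_i}$, with $k_i\in\mathbb{Z}_{\ge0}^N\setminus\{0\}$, for $u^{h-1}du$ is the minimum of $h\cdot\tau$ on the polyhedron $\Gamma=\{\tau\ge0: k_i\cdot\tau\ge1\text{ for all }i\}$. The multiplicity is one plus the dimension of the optimal face. Indeed, the measure of $\{\max_i u^{k_i}\le e^{-l}\}$ equals $l^N\int_\Gamma e^{-l\,h\cdot\tau}d\tau$.

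\item[State density] Let $k\in\mathbb{Z}_{\ge0}^N\setminus\{0\}$, let $\lambda'=\min_ih_i/(2k_i)$, and let $\theta'$ be the number of minimizing indices. The image of $n^{\lambda'}(\log n)^{1-\theta'}u^{h-1}du$ under $u\mapsto(nu^{2k},u)$ converges weakly on every set $[0,A]\times[0,1]^N$ to a nonzero measure.

To see this, let $j\in\mathbb{Z}_{\ge0}^N$. The integral of $u^{h+j-1}$ over $\{u^{2k}\le\varepsilon\}$ is a constant times the tail probability at $\log(1/\varepsilon)$ of a sum of independent exponential variables with rates $(h_i+j_i)/(2k_i)$, $k_i>0$. It thus equals $(C_j+o(1))\varepsilon^{\lambda'}(\log1/\varepsilon)^{\theta'-1}$ with $C_j\ge0$ and $C_0>0$. Put $\varepsilon=\tau/n$ and use the density of polynomials in $u$.

\item[Resolution] Let finitely many nonzero analytic functions be given near a point of $\mathbb{R}^N$. Hironaka's theorem gives a proper analytic map from a manifold onto a neighborhood of the point, which is an isomorphism off the zero set of their product. In suitable local coordinates, each function and the Jacobian become a monomial times a nonvanishing analytic function.

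We use the following consequence. Consider a finite measure $\varphi$ on a compact $N$-dimensional polytope. Assume that its density is a positive continuous function times real powers of the affine functions defining the facets. Let $f\ge0$ be comparable, near each point of the polytope, to a nonzero analytic function. Then there are finitely many analytic maps $g$ from $[0,1]^N$ into the polytope, each with its own exponents $k,h$ and continuous weight $\omega\ge0$, such that:
\begin{itemize}
\item $f(g(u))\asymp u^{2k}$;
\item $\varphi$ is the sum of the images of the measures $\omega(u)u^{h-1}du$;
\item the image of each measure $u^{h-1}du$ is at most $C\varphi$.
\end{itemize}
The images can be taken subordinate to any open cover. To obtain these maps, resolve the local analytic function together with the facet functions, cut the charts into orthants, replace $u_i$ by $u_i^2$, and take a partition of unity.
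\end{description}

In particular $\sigma$ and $\mu$ exist, since $\kappa$ is analytic near points where $D=0$, and $\kappa\asymp a$ near all other points.

\subsection{Poisson mixture properties}

\begin{lemma}\label{tail}
Condition \ref{c3} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $E_Xe^{t|X|}<\infty$ for all $t$, and either $M=1$ or $\nu_0$ has finite support.
\item[(b)] $M=1$, $E_Xe^{tX}<\infty$ for some $t>0$, and $D$ has no zero in $B$ to the right of $\hat b=\max\operatorname{supp}\nu_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\nu_0$ has finite support and $x\in S$, then $(b_j^*)^x>0$ for some $j$, so $x!\,p_0(x)\ge c^{1+|x|}$ and $\ell_{b'}(x)\le C^{1+|x|}$. Now let $M=1$. If $\hat b=0$, then $S=\{0\}$ and there is nothing to prove. Otherwise, for each $0<\vartheta<1$ we have $x!\,p_0(x)\ge c(\vartheta\hat b)^x$, and so $\ell_{b'}(x)\le C(b'/(\vartheta\hat b))^x$. This proves (a). For (b), take $b'=\hat b/\vartheta$ with $\vartheta$ close to $1$.
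\end{proof}

Let $\mathcal H$ be the $L^2$ Sobolev space on $B$ of a fixed integer order greater than $M/2+2$. It is a separable Hilbert space that embeds continuously in $C^2(B)$.

\begin{lemma}\label{env}
Under Condition \ref{c3} there are $\gamma>0$ and a smooth function $\chi:B\to[0,1]$, equal to $1$ near $\{D=0\}$, with the following property. If
\[
f_x(b)=\chi(b)\ell_b(x),\qquad U(x)=\|f_x\|_{\mathcal H},\qquad V(x)=\ell_{b^+}(x)+U(x)^2e^{\gamma|x|},
\]
then $E_XV<\infty$.
\end{lemma}
\begin{proof}
By compactness, there are $\vartheta<1$ and finitely many of the points $b'$ such that the open sets $\{b: b_m<\vartheta b_m'\text{ for all }m\}$ cover $\{D=0\}$. Choose $\chi$ with support in their union. Differentiating $e^{-|b|}b^x$ gives $U(x)\le C(1+|x|)^C\vartheta^{|x|}\sum_{b'}\ell_{b'}(x)$. Any $\gamma$ with $\vartheta^2e^\gamma<1$ works.
\end{proof}

\section{Mean Error Function of a Poisson Mixture}

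In this section we replace $K$ by an equivalent finite expression. The likelihood involves only the monomials $b^x$ with $x\in S$, and $S$ may be finite. The following lemma shows that $D$ makes up for the missing monomials. From now on Conditions \ref{c1}--\ref{c3} are assumed unless stated otherwise.

\begin{lemma}\label{interp}
For every polynomial $P$ there is a polynomial $\tilde P$, all of whose exponents lie in $S$, such that $|P-\tilde P|\le C\sqrt D$ on $B$.
\end{lemma}

\subsection{1 dimensional case}\label{dim1}

We count zeros, as in the uniqueness proofs for the nonparametric maximum likelihood estimator \cite{Si,LR}. The tool is Descartes' rule for power series \cite[Part V]{PS}: the number of positive zeros inside the disc of convergence, counted with multiplicity, is at most the number of sign changes of the coefficients.

\begin{proof}[Proof of Lemma \ref{interp} for $M=1$]
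If $D\equiv0$, then \eqref{series} gives $S=\mathbb{Z}_{\ge0}$ and $q=p_0$, and we take $\tilde P=P$. Otherwise $D$ has finitely many zeros $z\in B$, of finite orders $k_z$, because they form a compact subset of the open disc of convergence. This step does not use Condition \ref{c2}, so it also proves the first assertion of Theorem \ref{one}.

We must make $P-\tilde P$ vanish to order at least $k_z/2$ at each $z$. Put $k_0=0$ if $0$ is not among these zeros. By \eqref{series}, all integers $0\le x<k_0$ have $D_x=0$ and hence lie in $S$. We may therefore remove the terms of $P$ of degree less than $k_0$. Put
\[
S'=\{x\in S:x\ge k_0\},\qquad N=\sum_{z>0}\lceil k_z/2\rceil .
\]

We claim that $|S'|\ge N$. Suppose that $S'$ is finite. Then $D$ is entire and $D(b)\to1$ as $b\to\infty$. Only indices in $S'$ can have $D_x<0$, so $D$ has at most $2|S'|$ positive zeros. Zeros in the interior of $B$ have even order. If $b^+$ is a zero of odd order, then $D$ is negative just to its right and has a further zero there. Rounding up at $b^-$ costs at most one more. Hence $2N\le2|S'|+1$, and the claim follows.

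Choose $N$ exponents in $S'$. By Descartes' rule, a nonzero polynomial with these exponents has at most $N-1$ positive zeros. So the linear map sending such a polynomial to its derivatives of order less than $\lceil k_z/2\rceil$ at the points $z>0$ is bijective. Let $\tilde P$ be the polynomial that matches $P$ there. Both $P$ and $\tilde P$ are divisible by $b^{k_0}$, which gives the required order at $0$.
\end{proof}

\begin{example}\label{nb}
Let $q$ be negative binomial and fix $b^-$. For all but countably many $b^+$, Condition \ref{c3} holds and $r<\infty$.

Indeed $q\ne p_0$, since $p_0$ has all exponential moments. So it is enough to check Lemma \ref{tail}(b), which is clear if $\hat b=b^+$. If $\hat b<b^+$, then $r<\infty$ by analyticity. The gamma mixing measure of $q$ minus $\nu_0$ has at most $2r$ sign changes, or $2r-1$ if $0$ is an atom. The Poisson kernel does not increase the number of sign changes \cite{Ka}, so $D$ has at most that many zeros in $(0,b^+)$. The atoms account for all but at most one of them. A zero in $(\hat b,b^+)$ would be at least double, so there is none. Only the case $D(b^+)=0$ remains. In that case Lemma \ref{tail}(b) applies to every smaller endpoint in $(\hat b,b^+)$, with the same $\nu_0$. The exceptional endpoints are thus isolated from the left, and so are countable.
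\end{example}

\subsection{Multidimensional case}

\begin{proof}[Proof of Lemma \ref{interp} for $M>1$]
If $S=\mathbb{Z}_{\ge0}^M$, take $\tilde P=P$. If $q=p_0$, then $D(b)=\sum_{x\notin S}\Po(x|b)$. Each monomial $b^x$ with $x\notin S$ is then at most $CD\le C\sqrt D$, and we delete these monomials from $P$.
\end{proof}

\subsection{Equivalent form of the mean error function}

Put $\eta(\nu)=\sup\{|\langle\nu-\nu_0,f\rangle|:\|f\|_{C^2(B)}\le1\}$. The next lemma takes the place of Chen's strong identifiability inequality \cite{Ch}.

\begin{lemma}\label{Lam}
There is a finite set $T\subset S$ such that, on $\mathcal P$,
\[
\Lambda(\nu):=\Delta(\nu)+\sum_{x\in T}(\ell_\nu(x)-1)^2\ \asymp\ \Delta(\nu)+\eta(\nu)^2 .
\]
\end{lemma}
\begin{proof}
The bound $\Lambda\le C(\Delta+\eta^2)$ holds for every finite $T$. For the converse, choose $r(M+1)$ polynomials $P_i$ such that the functions $e^{-|b|}P_i$ are dual to the values and first partial derivatives at the atoms. Apply Lemma \ref{interp} to these polynomials and to $\rho$, and let $T$ be the set of exponents used. For each of these polynomials $P$, the number $\langle\nu-\nu_0,e^{-|b|}\tilde P\rangle$ is a fixed linear combination of the $\ell_\nu(x)-1$, $x\in T$. Also $\langle\nu,\sqrt D\rangle\le\sqrt\Delta$. Hence $|\langle\nu-\nu_0,e^{-|b|}P\rangle|\le C\sqrt\Lambda$.

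Let $\|f\|_{C^2}\le1$. Subtract from $f$ the combination of the $e^{-|b|}P_i$ that has the same values and gradients at the atoms. Its coefficients are bounded. By Taylor's theorem, the remainder is at most $C\min_j|b-b_j^*|^2\le Ce^{-|b|}\rho(b)$ in absolute value. Since $\rho$ vanishes at the atoms, we get $\eta\le C\sqrt\Lambda$.
\end{proof}

The function $\Lambda$ is bounded and convex on $\mathcal P$. Testing against a bump function shows that, for any fixed neighborhood $N_j$ of $b_j^*$ in $B$,
\begin{equation}\label{mass}
\nu(N_j)\ge a_j^*/2\quad\text{whenever $\Lambda(\nu)$ is small enough.}
\end{equation}
Write $\ell_\nu=1+s_\nu+t_\nu$, where
\[
s_\nu(x)=\langle\nu-\nu_0,f_x\rangle,\qquad t_\nu(x)=\int(1-\chi(b))\ell_b(x)\,d\nu(b).
\]
Since $1-\chi\le CD$, we have
\begin{equation}\label{st}
s_\nu\ge-1,\qquad|s_\nu|\le C\sqrt\Lambda\,U,\qquad0\le t_\nu\le C\Delta V,\qquad E_X[s_\nu+t_\nu]=-\Delta .
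\end{equation}

\begin{lemma}\label{K}
We have $K\ge c\Lambda$ on $\mathcal P$. There is $\varepsilon_0>0$ such that $\Lambda(\nu)\le\varepsilon_0$ implies
\[
E_X[1/\ell_\nu]\le1+C\Lambda,\qquad K\le C\Lambda,\qquad|\log\ell_\nu-s_\nu|\le C\Lambda V .
\]
Moreover $K=\Delta+\frac12E_X[s_\nu^2]+o(\Lambda)$ uniformly as $\Lambda\to0$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{Kid}, because $\ell_\nu(x)$ is bounded for $x\in T$.

Choose $N_j$ on which $\chi=1$ and $b_m\ge e^{-\gamma}b_{jm}^*$ for all $m$. By \eqref{mass}, if $\Lambda$ is small then $1+s_\nu(x)=\langle\nu,f_x\rangle\ge ce^{-\gamma|x|}$. Dropping the subscript $\nu$, we obtain $s^2/(1+s)\le C\Lambda V$. Now
\[
\frac1{\ell}\le\frac1{1+s}=1-s+\frac{s^2}{1+s},\qquad
0\le\psi(s+t)\le t+\psi(s)\le t+\frac{s^2}{1+s}.
\]
With \eqref{st}, the first inequality gives the bound on $E_X[1/\ell]$, and then $K\le E_X[1/\ell]-1\le C\Lambda$. The second gives the bound on $\log\ell-s=t-\psi(s+t)$. Finally, the supremum of $|\psi(s+t)-s^2/2|/\Lambda$ over $0<\Lambda\le\varepsilon$ is at most $CV(x)$, and it tends to $0$ with $\varepsilon$ for each $x$. Dominated convergence and \eqref{Kid} give the last claim.
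\end{proof}

Thus $K$ and $\Lambda$ have the same RLCT and multiplicity.

\section{Learning Coefficient (RLCT) of a Poisson Mixture}

We now prove \eqref{lam} and Theorems \ref{one} and \ref{multi}. As in \cite{SW}, we select one heavy component near each atom and replace its parameters by a mass and a first moment. The new difficulty is that the value of $D$ at a heavy component then depends on all the redundant components. The next lemma controls this dependence.

\subsection{Preparation}

Put $y_j(b)=(b_m-b_{jm}^*)_{m\in I_j}$ and $v_j(b)=(|b_m-b_{jm}^*|)_{m\notin I_j}$. Near $b_j^*$ these are coordinates $(y,v)$ on $B$, with $y$ free and $v\ge0$. Let $Q_j(y)\ge0$ be the quadratic Taylor term of $D(y,0)$. It may be degenerate.

\begin{lemma}\label{local}
On a neighborhood of $b_j^*$ in $B$,
\[
D+\rho^2\asymp Q_j(y)+|y|^4+\sum_{m\notin I_j}v_m^{e_{jm}} .
\]
\end{lemma}
\begin{proof}
We have $\rho^2\asymp|y|^4+|v|^2$. Split $v=(v',v'')$, where $v'$ collects the coordinates with $e_{jm}=1$. Since $D\ge0$, its derivatives in these coordinates are positive. So $D(y,v',v'')-D(y,0,v'')\asymp|v'|$, and it is enough to treat $v'=0$. Then
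\[
D=Q_j(y)+P_3(y)+\sum_mv_ml_m(y)+O(|v|^2+|y|^4),
\]
where $P_3$ is a cubic form and the $l_m$ are linear forms.

Let $Q_j(y_0)=0$, and put $y=ty_0$ with small $t$ of either sign. Nonnegativity of $D$ with $v=0$ gives $P_3(y_0)=0$. With $v_m=t^2$ and the other entries of $v$ zero, it gives $l_m(y_0)=0$. The distance from $y$ to the kernel of $Q_j$ is at most $C\sqrt{Q_j(y)}$. Therefore $|P_3(y)|\le C\sqrt{Q_j(y)}\,|y|^2$ and $|l_m(y)|\le C\sqrt{Q_j(y)}$. It follows that $|D-Q_j|\le\frac12Q_j+C(|v|^2+|y|^4)$, which proves the lemma.
\end{proof}

\subsection{Decomposition theorem}

Fix small disjoint closed neighborhoods $N_j$ of the atoms on which Lemma \ref{local} holds. Fix smooth functions $\pi_j\ge0$ on $B$ with $\sum_j\pi_j=1$ and $\pi_j=1$ on $N_j$. Define
\begin{gather*}
W'=\{w\in W: a_j\ge a_j^*/(2H)\text{ and }b_j\in N_j\text{ for all }j\le r\},\\
A_j=a_j-a_j^*+\sum_{k>r}a_k\pi_j(b_k),\qquad
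Y_j=a_jy_j(b_j)+\sum_{k>r}a_k\pi_j(b_k)y_j(b_k).
\end{gather*}
On $W'$ we have $A_j=\langle\nu_w-\nu_0,\pi_j\rangle$, $Y_j=\langle\nu_w-\nu_0,\pi_jy_j\rangle$ and $\sum_jA_j=0$.

\begin{theorem}\label{dec}
On $W'$,
\[
\Lambda\asymp\Lambda^*:=\sum_{j<r}A_j^2+\sum_{j\le r}|Y_j|^2+\sum_{j\le r}\sum_{m\notin I_j}v_{jm}(b_j)^{e_{jm}}+\sum_{k>r}\kappa(a_k,b_k).
\]
\end{theorem}
\begin{proof}
Each of $|A_j|$, $|Y_j|$ and $\langle\nu_w,\rho\rangle$ is at most $C\eta$. Since the weights are nonnegative, $\kappa(a_k,b_k)\le\Delta+\langle\nu_w,\rho\rangle^2\le C\Lambda$ for every $k$. For $j\le r$ the weight $a_j$ is bounded below, so $(D+\rho^2)(b_j)\le C\Lambda$. Lemma \ref{local} now gives $\Lambda^*\le C\Lambda$.

For the converse, note that
\[
\pi_j\cdot\big(Q_j(y_j)+|y_j|^4\big)\le C(D+\rho^2)\quad\text{on }B.
\]
This is Lemma \ref{local} on $N_j$. On the other sets $N_i$ the left side vanishes, and elsewhere $\rho$ is bounded below. Solve the definition of $Y_j$ for $y_j(b_j)$ and use $a^2(D+\rho^2)\le\kappa$. This gives
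\[
Q_j(y_j(b_j))+|y_j(b_j)|^4\le C|Y_j|^2+C\sum_{k>r}a_k^2(D+\rho^2)(b_k)\le C\Lambda^* .
\]
By Lemma \ref{local}, $(D+\rho^2)(b_j)\le C\Lambda^*$ for $j\le r$. Hence $\Delta+\langle\nu_w,\rho\rangle^2\le C\Lambda^*$. Finally, if $\|f\|_{C^2}\le1$, then
\[
\Big|f-\sum_j\pi_j\cdot\Big(f(b_j^*)+\sum_{m\in I_j}\partial_mf(b_j^*)\,y_{jm}\Big)\Big|\le C\rho\quad\text{on }B .
\]
So $\eta\le C\sum_j(|A_j|+|Y_j|)+C\langle\nu_w,\rho\rangle\le C\sqrt{\Lambda^*}$, and Lemma \ref{Lam} gives $\Lambda\le C\Lambda^*$.
\end{proof}

\begin{proof}[Proof of \eqref{lam}]
By \eqref{mass}, every $w$ with small $\Lambda$ lies in $W'$ after a permutation of the labels. The prior is comparable to a symmetric one, so it is enough to work on $W'$.

Eliminate $a_r$. Replace the coordinates $(a_j)_{j<r}$ and $(y_j(b_j))_{j\le r}$ by $(A_j)_{j<r}$ and $(Y_j)_{j\le r}$, and keep the others. This map is injective and triangular, with Jacobian $\prod_{j\le r}a_j^{|I_j|}\asymp1$. In the new coordinates the prior is comparable to the product measure
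\[
dA\,dY\prod_{j\le r}\prod_{m\notin I_j}v_{jm}^{\beta(b_{jm}^*)-1}dv_{jm}\ \prod_{k>r}\Big(a_k^{\alpha-1}\prod_mb_{km}^{\beta-1}\,da_k\,db_k\Big).
\]
For some $\delta>0$, the image of $W'$ contains every point with $|A|,|Y|,|v|\le\delta$ and with $a_k\le\delta$, $b_k\in B$ for $k>r$. The restriction $a\le\delta$ reduces the measure of $\{\kappa\le\varepsilon\}$ by at most the factor $\delta^\alpha$, because $\kappa(\delta a,b)\le\kappa(a,b)$.

The set $\{\Lambda^*\le\varepsilon\}$ lies between the set on which every summand is at most $c\varepsilon$ and the set on which every summand is at most $\varepsilon$. Consequently
\[
\varphi\{\Lambda\le\varepsilon\}\asymp
\varepsilon^{(r-1)/2}\prod_{j\le r}\Big(\varepsilon^{|I_j|/2}\prod_{m\notin I_j}\varepsilon^{\beta(b_{jm}^*)/e_{jm}}\Big)
\Big(\varepsilon^\sigma(\log1/\varepsilon)^{\mu-1}\Big)^{H-r}.
\]
For $m\in I_j$ we have $\beta(b_{jm}^*)/e_{jm}=1/2$, so this is \eqref{lam}.
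\end{proof}

\subsection{Local RLCT in dimension 1}

\begin{proof}[Proof of Theorem \ref{one}]
Finiteness of the support was proved in Section \ref{dim1}. Near a zero $z$, put $u=|b-z|$. Then $\kappa\asymp au^k+a^2u^{2d}$, and the measure is comparable to $a^{\alpha-1}u^{\beta(z)-1}da\,du$. By Section \ref{lc}, the local RLCT is
\[
\min\{\alpha s+\beta(z)t:\ s,t\ge0,\ s+kt\ge1,\ 2s+2dt\ge1\},
\]
where the constraint involving $k$ is absent if $k=\infty$.

If $k\le2d$, the last constraint is redundant, and the vertices are $(1,0)$ and $(0,1/k)$. If $2d<k<\infty$, the vertices are
\[
(1,0),\qquad\Big(\frac{k-2d}{2(k-d)},\frac1{2(k-d)}\Big),\qquad\Big(0,\frac1{2d}\Big),
\]
the last being present only for $d>0$. If $k=\infty$, the first two are replaced by $(1/2,0)$. This gives $\sigma(z)$, and the optimal face is an edge exactly when two vertices attain the minimum. Near a point where $D>0$ we have $\kappa\asymp a$, with RLCT $\alpha\ge\sigma(z)$ and multiplicity $1$. Such points therefore do not affect the result.

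Now let $\alpha=\beta=1$ and let the atoms be interior. An atom gives $\sigma(z)=1/2$ if $k=2$, and $\sigma(z)=1/4$ if $4\le k\le\infty$, with no tie. Any other zero gives more than $1/2$ if $D\not\equiv0$, and $1/2$ if $D\equiv0$. Substituting in \eqref{lam} proves the last assertion.
\end{proof}

\subsection{Local RLCT in dimension $M$}

\begin{proof}[Proof of Theorem \ref{multi}]
(i) The gradient of $D$ vanishes at interior atoms, so $D\le C\rho$ and $(a\rho)^2\le\kappa\le Ca\rho$. In polar coordinates at an atom, $a\rho\asymp au^2$ and the measure is comparable to $a^{\alpha-1}u^{M-1}da\,du$. So $a\rho$ has RLCT $\min\{\alpha,M/2\}$, with multiplicity $2$ exactly when $\alpha=M/2$. In the two stated cases we have $\kappa=(a\rho)^2$ and $\kappa\asymp a\rho$, respectively.

(ii) Write $\rho(b)P(b)=\sum_xP_xb^x/x!$ and put $q(x)=p_0(x)(1-\varepsilon P_x)$. This is positive for small $\varepsilon>0$. Its sum is $1$, because $\sum_xp_0(x)P_x=\langle\nu_0,e^{-|b|}\rho P\rangle=0$. By \eqref{series}, $D=\varepsilon e^{-|b|}\rho P\ge0$. Hence $\nu_0$ is optimal, and Conditions \ref{c2} and \ref{c3} hold for $H\ge r$.

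Near the atoms $\kappa\asymp a\rho$, and away from them $\kappa\asymp aP+a^2$. If $\lambda_P<\infty$, the measure of $\{aP\le t,\ a^2\le t\}$ is, up to constants and powers of $\log(1/t)$,
\[
\int_0^{\sqrt t}a^{\alpha-1}\min\{1,(t/a)^{\lambda_P}\}\,da .
\]
Its exponent is $\min\{\alpha,(\alpha+\lambda_P)/2\}$. If $\lambda_P=\infty$, the exponent is $\alpha$.

(iii) A point $x$ lies outside $S$ exactly when $\{m:x_m>0\}\in\mathcal N$. So $D\asymp\sum_{J\in\mathcal N}\prod_{m\in J}b_m$. We have $\kappa\le C(aD+a^2)$ everywhere, and the two are comparable away from the atoms. Near $b_j^*$, with $u=|y_j|$,
\[
\kappa\asymp a\sum_{J\in\mathcal N}\prod_{m\in J\setminus I_j}b_m+a^2u^4+a^2\sum_{m\notin I_j}b_m^2 .
\]
Apply the rule for sums of monomials to $aD+a^2$, which gives $\sigma_0$, and to these local forms, which give the $\sigma_j$.
\end{proof}

\section{Generalization Error of a Poisson Mixture}

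It remains to prove \eqref{Gn} and \eqref{Fn}. The log likelihood ratio need not be analytic at $a_k=0$ as an $L^p(q)$-valued function, and Condition \ref{c3} provides only second moments. We therefore give a direct proof. Its last step adapts Watanabe's limit argument for the renormalized posterior \cite{W09,W18}.

Throughout this section $n$ is large, $q_n$ is the empirical probability function, and
\[
\mathcal L_n(\nu)=\sum_{i=1}^n\log\ell_\nu(X_i),\qquad Z_n^0=\int_We^{\mathcal L_n}\varphi\,dw,\qquad\Phi_n=n^{-\lambda}(\log n)^{\theta-1}.
\]
By \eqref{lam},
\begin{equation}\label{vol}
\varphi\{n\Lambda\le1\}\asymp\Phi_n,\qquad\varphi\{n\Lambda\le A\}\le CA^\lambda\Phi_n\quad(A\ge1).
\end{equation}

\subsection{Upper bound of the likelihood ratio}

\begin{lemma}\label{up}
There are $c_0>0$ and random variables $R_n\ge1$, bounded in $L^p$ for every $p<\infty$, such that $\mathcal L_n(\nu)\le-c_0n\Lambda(\nu)+R_n$ for all $\nu\in\mathcal P$.
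\end{lemma}
\begin{proof}
We drop the subscript $\nu$. Choose $c_0$ such that
\[
\Delta+\frac12\sum_{x\in T}q(x)\psi(\ell(x)-1)\ge5c_0\Lambda .
\]
Put $\tilde s=s\one\{U\le\sqrt n\}\ge-1$. By \eqref{st},
\begin{equation}\label{trunc}
|s-\tilde s|\le C\sqrt{\Lambda/n}\;U^2\le C(\Lambda+1/n)V .
\end{equation}
For $y\ge0$ we have $\log(1+\tilde s+y)\le\tilde s+\log(1+ey)$. Hence, for some $C_1$,
\begin{equation}\label{logb}
\log\ell\le\tilde s+\log\big(1+C_1(\Lambda+1/n)V\big).
\end{equation}
Choose a finite set $T'$ with $T\subset T'\subset S$ such that $V'=C_1V\one_{S\setminus T'}$ satisfies $E_XV'\le c_0$. Choose $0<\delta\le1/2$ such that $\delta E_Xt\le c_0\Lambda$ for all $\nu$. Let $\mathcal E_n$ be the event that $|q_n(x)/q(x)-1|\le\delta$ for all $x\in T'$.

For large $n$ we have $\log\ell=\tilde s+t-\psi(\ell-1)$ on $T'$. Use this identity on $T'$ and \eqref{logb} off $T'$. On $\mathcal E_n$ we obtain
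\begin{equation}\label{split}
\begin{split}
\mathcal L_n\le{}&\sum_i\tilde s(X_i)+n(1+\delta)E_Xt-\frac n2\sum_{x\in T}q(x)\psi(\ell(x)-1)\\
&+\sum_i\log\big(1+(\Lambda+1/n)V'(X_i)\big).
\end{split}
\end{equation}

Let $\tilde\xi_n\in\mathcal H$ be $n^{-1/2}$ times the centered sum of the $f_{X_i}\one\{U(X_i)\le\sqrt n\}$. For independent centered Hilbert space valued variables $\zeta_i$ and $p\ge2$, Rosenthal's inequality \cite{Pi} bounds $\EE\|\sum\zeta_i\|^p$ by $C_p[(\sum\EE\|\zeta_i\|^2)^{p/2}+\sum\EE\|\zeta_i\|^p]$. Here it gives $\EE\|\tilde\xi_n\|^p\le C_p[(E_XU^2)^{p/2}+E_XU^2]$. By Lemma \ref{Lam} and the first inequality in \eqref{trunc},
\[
\sum_i\tilde s(X_i)\le nE_Xs+C\sqrt{n\Lambda}\,(1+\|\tilde\xi_n\|)\le nE_Xs+c_0n\Lambda+C(1+\|\tilde\xi_n\|^2).
\]
Since $E_X[s+t]=-\Delta$, the first line of \eqref{split} is at most $-3c_0n\Lambda+C(1+\|\tilde\xi_n\|^2)$.

For the second line, put
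\[
\Xi_n=\sum_{j\ge1}e^{-2c_0j}\prod_{i=1}^n\big(1+jV'(X_i)/n\big),\qquad\text{so that}\qquad\EE\Xi_n\le\sum_{j\ge1}e^{-c_0j}.
\]
The term $j=\lceil n\Lambda\rceil+1$ shows that the second line is at most $2c_0(n\Lambda+2)+\log^+\Xi_n$. On $\mathcal E_n$ we may therefore take $R_n=C(1+\|\tilde\xi_n\|^2)+\log^+\Xi_n$.

Off $\mathcal E_n$ take $R_n=Cn+\sum_i\log^+V(X_i)$, which suffices because $\ell\le CV$. Every $L^p$ norm of this sum is $O(n)$, while the complement of $\mathcal E_n$ has exponentially small probability by Hoeffding's inequality. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{Free energy}

Lemma \ref{up} and \eqref{vol} give $Z_n^0\le Ce^{R_n}\Phi_n$. For a lower bound, put $W_n=\{n\Lambda\le1\}$. Jensen's inequality and Lemma \ref{K} give
\[
\EE\Big[\frac{\varphi(W_n)}{Z_n^0}\Big]\le\frac1{\varphi(W_n)}\int_{W_n}\EE[e^{-\mathcal L_n}]\varphi\,dw\le(1+C/n)^n\le e^C .
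\]
So $\log(Z_n^0/\Phi_n)$ is bounded in every $L^p$. Since $F_n=-\sum_i\log p_0(X_i)-\log Z_n^0$, this proves \eqref{Fn}. From now on we enlarge $R_n$ so that $R_n\ge|\log(Z_n^0/\Phi_n)|$.

\subsection{Generalization error}

Put $\bar\nu_n=E_w[\nu_w]$, so that $G_n-L_0=K(\bar\nu_n)$. We show that $nK(\bar\nu_n)$ is uniformly integrable and converges in distribution. The limit of its mean is then identified from \eqref{Fn}.

\begin{lemma}\label{ui}
We have $n\Lambda(\bar\nu_n)\le CR_n$ and $0\le nK(\bar\nu_n)\le CR_n^2$.
\end{lemma}
\begin{proof}
By convexity, $K(w)\le\sum_ka_kK(\delta_{b_k})\le C(1+\sum_{k,m}|\log b_{km}|)$. Hence $\int e^{\delta K}\varphi\,dw<\infty$ for some $\delta>0$. Split $W$ according to whether $\Lambda\le\varepsilon_0$. Lemma \ref{K} and \eqref{vol} give $\int e^{\delta K-c_0n\Lambda/2}\varphi\,dw\le C\Phi_n$. By Jensen's inequality and Lemma \ref{up},
\[
E_w[\delta K+c_0n\Lambda/2]\le\log E_w[e^{\delta K+c_0n\Lambda/2}]\le R_n+\log(C\Phi_n/Z_n^0)\le CR_n .
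\]
Convexity now gives $n\Lambda(\bar\nu_n)\le CR_n$ and $K(\bar\nu_n)\le CR_n$. If $\Lambda(\bar\nu_n)\le\varepsilon_0$, then $nK(\bar\nu_n)\le CR_n$ by Lemma \ref{K}. Otherwise $n\le CR_n$, and so $nK(\bar\nu_n)\le CR_n^2$.
\end{proof}

\begin{lemma}\label{law}
$nK(\bar\nu_n)$ converges in distribution.
\end{lemma}
\begin{proof}
\emph{Step 1: charts.} Near a given point of $W$, replace $D(b_k)$ by $1$ in $\Lambda$ for those $k$ for which it is positive at that point. The result is analytic and comparable to $\Lambda$, so the resolution of Section \ref{lc} applies. In each chart $\Lambda\asymp u^{2k}$.

An analytic function that is bounded on a cube by a constant times a monomial is divisible by that monomial. Apply this to each summand of the modified $\Delta$, and to $\langle\nu_w-\nu_0,P\rangle$ for polynomials $P$. Polynomials are dense in $C^2(B)$, and $\eta\le Cu^k$. We obtain
\[
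\Delta(g(u))=u^{2k}\Delta_u,\qquad\nu_{g(u)}-\nu_0=u^k\zeta_u ,
\]
where $\Delta_u$ is continuous on the cube, the functionals $\zeta_u$ on $C^2(B)$ are uniformly bounded, and $\langle\zeta_u,f\rangle$ is continuous in $u$ for each $f\in C^2(B)$. By dominated convergence,
\[
J(u)=\Delta_u+\tfrac12E_X\langle\zeta_u,f_X\rangle^2
\]
is continuous. Also $J\ge c$, since \eqref{st} gives $\Lambda\le C(\Delta+E_Xs_\nu^2)$.

\emph{Step 2: the rescaled prior.} Let $\Omega$ be the disjoint union of the cubes. Let $\Pi_n$ be the image of $\Phi_n^{-1}\omega(u)u^{h-1}du$ under $u\mapsto(\tau,u)$, where $\tau=nu^{2k}$. On a cube with $k\ne0$, the ratio $n^{-\lambda'}(\log n)^{\theta'-1}/\Phi_n$ is bounded, because the image of $u^{h-1}du$ is at most $C\varphi$. So it equals $1$ or tends to $0$. On a cube with $k=0$ we have $\tau=n$. By the state density property, $\Pi_n$ converges weakly on every $[0,A]\times\Omega$ to a measure $\Pi$. By \eqref{vol}, $\Pi\ne0$, and all these measures give mass at most $CA^\lambda$ to $\{\tau\le A\}$ for $A\ge1$.

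\emph{Step 3: the likelihood.} Put $\xi_n=n^{-1/2}\sum_i(f_{X_i}-E_Xf_X)$. Since $E_XU^2<\infty$, it converges in distribution in $\mathcal H$ to a Gaussian element $\xi$. For $\Lambda\le\varepsilon_0$, Lemma \ref{K} gives
\[
\big|\mathcal L_n+nK-\sqrt n\langle\nu-\nu_0,\xi_n\rangle\big|\le Cn\Lambda\sum_{x\in S}V(x)|q_n(x)-q(x)| .
\]
The last sum tends to $0$ in $L^1$ by dominated convergence, since $\EE|q_n(x)-q(x)|\le2q(x)$. With the expansion of $K$ in Lemma \ref{K}, we get, uniformly on $\{\tau\le A\}$,
\[
\mathcal L_n=-\tau J(u)+\sqrt\tau\,\langle\zeta_u,\xi_n\rangle+o_P(1).
\]

\emph{Step 4: posterior means.} Let $\phi(\tau,u)$ be continuous with $|\phi|\le C(1+\tau)$. The functionals
\[
f\longmapsto\int_{\tau\le A}\phi\,e^{-\tau J(u)+\sqrt\tau\langle\zeta_u,f\rangle}\,d\Pi_n
\]
converge pointwise on $\mathcal H$ and are uniformly Lipschitz on bounded sets. Hence $\int_{\tau\le A}\phi\,e^{\mathcal L_n}d\Pi_n$ converges in distribution. By Lemma \ref{up}, the integral over $\{\tau>A\}$ is at most $Ce^{R_n}\int_{\tau>A}(1+\tau)e^{-c\tau}d\Pi_n$ in absolute value. This tends to $0$ in probability as $A\to\infty$, uniformly in $n$. The limiting integral converges absolutely because $J\ge c$. Thus, jointly for any finite family of such $\phi$,
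\[
\int\phi\,e^{\mathcal L_n}d\Pi_n\ \Longrightarrow\ \int\phi\,e^{-\tau J(u)+\sqrt\tau\langle\zeta_u,\xi\rangle}d\Pi .
\]
For $\phi=1$ the limit is almost surely positive. Take also $\phi=\tau\Delta_u$ and $\phi=\sqrt\tau\langle\zeta_u,f_x\rangle$, and form ratios. Since $\Delta$ and $s_\nu$ are affine in $\nu$, the variables $n\Delta(\bar\nu_n)$ and $\sqrt n\,s_{\bar\nu_n}(x)$ converge jointly in distribution for any finite set of points $x$.

Finally, Lemmas \ref{K} and \ref{ui} give
\[
nK(\bar\nu_n)=n\Delta(\bar\nu_n)+\frac12\sum_{x\in S}q(x)\big(\sqrt n\,s_{\bar\nu_n}(x)\big)^2+o_P(1).
\]
The summand indexed by $x$ is at most $CR_nq(x)U(x)^2$. So the tails of the series are small in probability, uniformly in $n$, and the lemma follows.
\end{proof}

By Lemmas \ref{ui} and \ref{law}, $n(\EE[G_n]-L_0)$ converges to a finite number $\lambda^*$. Summing $\EE[G_n]=\EE[F_{n+1}]-\EE[F_n]$ gives $\EE[F_n]=nL_0+\lambda^*\log n+o(\log n)$. Comparison with \eqref{Fn} shows that $\lambda^*=\lambda$. This proves \eqref{Gn} and completes the proof of Theorem \ref{main}.

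\section{Conclusion}

We have determined the learning coefficient of an overfitted Poisson mixture without assuming realizability or positive rates. Under Conditions \ref{c1}--\ref{c3},
\[
\EE[G_n]=L_0+\frac1n\Big(\frac{r-1}{2}+\sum_{j,m}\frac{\beta(b_{jm}^*)}{e_{jm}}+(H-r)\sigma\Big)+o\Big(\frac1n\Big),
\]
where $\sigma$ is the RLCT of $aD(b)+a^2\rho(b)^2$. The formula of Sato and Watanabe is the case $D\equiv0$ with interior atoms and $\alpha=\beta=1$. Our results do not cover models with fewer components than $\nu_0$ has support points, or unrealizable distributions without full support when $M>1$.

\end{document}
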